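# THE COST OF BOUNDED MEMORY IN A SLOWLY CHANGING WORLD

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

ABSTRACT: This paper asks when a finite memory can match a Bayesian who tracks a hidden Markov state. States, signals and actions are finite, and actions affect only payoffs. We assume that signals have full support and distinguish the states, and that each state has a unique best action, not the same in all states. If the chain is irreducible and sufficiently persistent, then every memory with $n\ge2$ states loses at least $\exp(-C(\log n)^C)$ per period, even if it may randomize and consult a calendar. When the probabilities are rational, the least possible loss lies between two negative powers of $n$. In the binary model of Monte and Said, we also show that the smallest optimal memory takes precisely the sizes $2,6,8,10,\dots$ and $\infty$ as persistence varies.

KEYWORDS: Bounded memory, Hidden Markov model, Finite automata, Random matrix products.

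JEL CLASSIFICATION: C61, D81, D83.

## 1. INTRODUCTION

This paper studies how much a decision maker must lose because her memory is finite, when the state she is trying to learn changes over time.

Consider a manager who must decide each week whether to run a plant. She sees a noisy indicator of demand, and demand occasionally switches between high and low. She keeps no records beyond a rating of the market on a scale with $n$ points. Can some finite scale do as well as the complete history? If none can, how quickly does the shortfall disappear as the scale is refined?

Two extreme cases are well understood. If demand never changes, the least possible loss is exponentially small in $n$ (Hellman and Cover, 1970; see also Wilson, 2014). If the manager may also consult a calendar, four states eliminate the long-run loss altogether (Cover, 1969). If demand changes quickly, two states are enough. Monte and Said (2014) prove this when the switching probability $\alpha$ and the signal accuracy $\gamma$ satisfy $\alpha\ge\gamma(1-\gamma)$. They leave open the size of the loss in more persistent environments.

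We first show that exact optimality does not end at their threshold. For each $\gamma$, there is a smaller switching probability at which exactly six states are needed to match a Bayesian, another at which eight are needed, and so on (Theorem 1). These parameter values are exceptional. They show, however, that no argument can infer a need for unbounded memory merely from the fact that arbitrarily old signals affect decisions.

Our main result is that such exceptions disappear when change is slow, and that the loss then decays far more slowly than in a static world (Theorem 2). The result covers any finite numbers of states, signals and actions. It requires that signals have full support and distinguish the states, and that the best action be unique in each state and vary across states. For every irreducible chain that is sufficiently persistent, the loss from $n\ge2$ memory states is at least
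$$\exp\big(-C(\log n)^C\big).$$
With rational probabilities it is at least $n^{-C}$, which is sharp up to the value of the exponent. Both bounds allow randomization and a calendar. The required persistence does not depend on $n$, and no exceptional set of probabilities is removed. In the binary model it suffices that $\alpha\le(1-\gamma)^J$ for a universal constant $J$ (Theorem 3).

The demand for memory is therefore not monotone in the speed of change. Take the binary model with rational parameters. To come within $\epsilon$ of a Bayesian, an agent needs about $\log_2\log(1/\epsilon)$ bits if the world is static, on the order of $\log(1/\epsilon)$ bits if it changes slowly, and one bit if it changes quickly.

The proof compares two estimates. First, when change is slow, many long strings of signals are pivotal: two nearly identical beliefs lead to different actions after the string. Second, a memory with $n$ states has at most $n^2$ boundaries between states, and a nearly optimal memory must place a boundary at the right belief for every pivotal string. A single belief can serve only an exponentially small share of strings. The rate of this decay is *independent of the speed of change*, which we deduce from Breuillard's (2008) uniform version of the Tits alternative for matrix groups.

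The closest work in economics is Chatterjee, Guryev, and Hu (2022), who characterize when an automaton can implement optimal inference in a changing world with a randomly timed decision. Our Lemma 3 is a criterion of this kind. Its underlying idea goes back to Sondik (1978), and we do not claim it as new. Lathouwers and Bechhoefer (2017) study the threshold at which past signals begin to matter. Kara and Yüksel (2022) and Marzen and Crutchfield (2017) give upper bounds on the loss from finite memory. Kutay, Eryilmaz, and Shroff (2026) give an information-theoretic lower bound, whose use requires constructing a suitable partition of beliefs for the model at hand. We know of no earlier lower bound that is positive for all memory sizes in every sufficiently persistent environment of the class considered here.

On the mathematical side, uniform anti-concentration for random walks on matrix groups is developed in much greater generality by Becker and Breuillard (2025). We derive the case we need from Breuillard's theorem, adapting an argument of Furstenberg (1963).

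## 2. MODEL

The set of states is $\Omega=\{1,\dots,d\}$, where $d\ge2$. The sets $S$ of signals and $A$ of actions are finite. Action $a$ has a column vector of expected payoffs $u_a\in[0,1]^d$. The initial state is drawn from an arbitrary prior, and each period proceeds as follows:

- The decision maker chooses an action $a$ and earns $u_a(i)$ in expectation, where $i$ is the current state.
- She observes only a signal $s$, drawn with probability $f_i(s)$.
- The state moves to $j$ with probability $T_{ij}$.

We assume that $T$ is irreducible and that its *instability* $\alpha:=\max_i(1-T_{ii})$ is less than $\frac12$. In particular, $T$ is invertible. We also maintain two assumptions.

**(A1)** All $f_i(s)$ are positive, and the distributions $f_1,\dots,f_d$ are distinct.

**(A2)** Each state has a unique best action, and this action is not the same in all states.

The *binary model* of Monte and Said has states and signals $H$ and $L$. The state switches with probability $\alpha\in(0,\frac12)$, and the signal equals the state with probability $\gamma\in(\frac12,1)$. The action that matches the state pays $\gamma$, and the other pays $1-\gamma$.

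**DEFINITION.** *An $n$-state memory system consists of an initial distribution on $\mathcal M=\{1,\dots,n\}$, a transition rule $\varphi:\mathcal M\times S\to\Delta\mathcal M$, and an action rule $\mathcal M\to\Delta A$. In a calendar system, both rules may also depend on the date.*

Let $\delta_\tau\ge0$ be the amount by which a system's expected payoff at date $\tau$ falls short of a Bayesian's. The *loss* of the system is $\liminf_{\tau\to\infty}(\delta_1+\dots+\delta_\tau)/\tau$. Let $L_n$ be the infimum of the loss over $n$-state memory systems, and let $L_n^*\le L_n$ be the infimum over $n$-state calendar systems.

Beliefs are row vectors in the simplex $\Delta$. Define
$$D_s:=\operatorname{diag}(f_1(s),\dots,f_d(s)),\qquad Q_s:=D_sT.$$
For a *word* $w=s_1\cdots s_t$, put $Q_w:=Q_{s_1}\cdots Q_{s_t}$. From belief $x$, the word $w$ has probability $xQ_w\mathbf 1$ and leads to the belief $x^w:=xQ_w/(xQ_w\mathbf 1)$.

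Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on the environment, including $T$, but not on $n$, on word lengths, or on the memory system.

We begin with a standard fact.

**LEMMA 1.** *For all beliefs $x,z$ and words $w$, we have $\|x^w-z^w\|_1\le Ce^{-|w|/C}$. Consequently, $L_n\le Cn^{-1/C}$.*

PROOF. Since $T$ is irreducible with a positive diagonal, every product of $d$ of the matrices $Q_s$ is strictly positive. The first claim follows because positive matrices contract Hilbert's projective metric (Birkhoff, 1957). For the second, store the last $k$ signals, where $k$ is the largest integer with $|S|^k\le n$. Act on the belief that they generate from the uniform prior. This loses at most $Ce^{-k/C}$. □

All of our lower bounds use the next lemma, which removes both randomization and the calendar.

**LEMMA 2.** *Let $\epsilon>L_n^*$ and $k,t\ge1$. There are a belief $z$, a map $m:S^k\to\mathcal M$, and actions $a(m,w)$ such that, for all words with $|v|=k$ and $|w|\le t$,*
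$$\max_{b\in A}zQ_{vw}u_b-zQ_{vw}u_{a(m(v),w)}\le(t+1)n^2|A|\,\epsilon.\tag{1}$$

PROOF. Take a calendar system with loss below $\epsilon$. There is a date $\tau$ with $\delta_{\tau+k}+\dots+\delta_{\tau+k+t}\le(t+1)\epsilon$. Let $m_0$ be a most likely memory state at date $\tau$, and let $z$ be the belief conditional on it. Let $m(v)$ be a most likely memory state after reading $v$ from $m_0$. Let $a(m,w)$ be a most likely action after reading $w$ from state $m$ at date $\tau+k$.

Consider the event that the system is in $m_0$ at date $\tau$, reads $v$, reaches $m(v)$, reads $w$, and then plays $a(m(v),w)$. The system's randomization is independent of the world. The joint probabilities of this event and the current state of the world therefore form the vector $q\,zQ_{vw}$, for some $q\ge1/(n^2|A|)$.

An unconstrained agent could simulate the system and switch to the best action on this event. She would gain $q$ times the left side of (1). This gain cannot exceed $\delta_{\tau+k+|w|}$. □

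## 3. EXACT MEMORY IN THE BINARY MODEL

In the binary model, let $N(\alpha,\gamma)$ be the least $n$ with $L_n=0$, or $\infty$ if there is none. Put $\lambda:=1-2\alpha$ and $G:=(2\gamma-1)^2$. We represent the probability $\rho$ of state $H$ by $\xi:=(2\rho-1)/(2\gamma-1)$. The sign of $\xi$ determines the optimal action, and beliefs are updated by the increasing maps
$$F_H(\xi)=\frac{\lambda(\xi+1)}{1+G\xi},\qquad F_L(\xi)=-F_H(-\xi).$$
Write $F_w$ for the update by a word $w$.

Let $\bar\xi$ be the positive fixed point of $F_H$. Both maps send $I:=(-\bar\xi,\bar\xi)$ into itself. We have $\bar\xi>1$ exactly when $F_H(1)>1$, that is, when $\alpha<\gamma(1-\gamma)$. Since $F_H(-1)=F_L(1)=0$, in that case
$$F_H(I)\cup F_L(I)=I.\tag{2}$$

Call $\xi\in I$ *critical* if $F_w(\xi)=0$ for some word $w$, possibly empty. Let $K$ be the set of critical beliefs.

**LEMMA 3.** *If $\alpha<\gamma(1-\gamma)$, then $N(\alpha,\gamma)=1+|K|$. When this number is finite, a deterministic system of that size has zero loss.*

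PROOF. Suppose that $K$ is finite. It divides $I$ into $1+|K|$ open intervals. Each $F_s$ maps each interval into a single interval, because a preimage of a critical belief is critical. Use the intervals as memory states, and choose the action by their sign. This system acts as a Bayesian would from some prior. By Lemma 1, the choice of prior does not affect the long-run payoff.

Conversely, suppose that $K$ contains $n$ points, and consider the $n+1$ intervals into which they divide $I$. By (2) and Lemma 1, there are words $v_0,\dots,v_n$ of a common length such that $v_i$ carries every belief into a compact subset of the $i$th interval. For $i<j$, choose a word $w_{ij}$ that sends a critical belief between intervals $i$ and $j$ to zero. Then $v_iw_{ij}$ always leads to a negative belief and $v_jw_{ij}$ to a positive one, both bounded away from zero.

In Lemma 2, two of the $v_i$ must share a memory state. For one of these, the left side of (1) is at least a positive number that does not depend on the system. Hence $L_n\ge L_n^*>0$. □

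**THEOREM 1.** *In the binary model, fix any $\gamma\in(\frac12,1)$. As $\alpha$ varies, $N(\alpha,\gamma)$ takes precisely the values $2,6,8,10,\dots$ and $\infty$. More specifically:*

*(a) $N=2$ if, and only if, $\alpha\ge\gamma(1-\gamma)$;*

*(b) for every $k\ge2$, there is an $\alpha_k<\gamma(1-\gamma)$ at which $N=2k+2$, and $\alpha_2$ is determined by $\alpha(1-\alpha)=(1-2\alpha)\gamma(1-\gamma)$;*

*(c) $N=\infty$ for all but countably many $\alpha<\gamma(1-\gamma)$.*

PROOF. If $\alpha\ge\gamma(1-\gamma)$, two states suffice by Monte and Said (2014, Theorem 1). One state earns $\frac12$, which is less than the payoff from following the last signal.

If $\alpha<\gamma(1-\gamma)$, then $K$ contains $0$, $\pm1$ and $\pm F_H^{-1}(1)$. These five points are distinct because $F_H(0)<1<F_H(1)$. Since $K$ is symmetric, $N$ is either infinite or even and at least six. This proves (a) and excludes all unlisted values.

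For (b), let $\xi_j:=F_H^j(0)$. The number $\xi_k$ is continuous in $\lambda$, vanishes at $\lambda=0$, and exceeds one at $\lambda=1$. Choose $\alpha_k$ so that $\xi_k=1$. For $k=2$, this is the stated equation. The $\xi_j$ increase to $\bar\xi$, so $\bar\xi>1$, and hence $\lambda>\frac12$.

The $2k+1$ points $0,\pm\xi_1,\dots,\pm\xi_k$ are critical. They are closed under taking preimages in $I$, and so exhaust $K$, provided that $F_L(\bar\xi)\le\xi_1=\lambda$. This inequality is equivalent to $\bar\xi\le2/(1+G)$. Evaluating $F_H$ at $2/(1+G)$ shows that it is also equivalent to
$$1-\lambda\ge\frac{(1-G)^2}{(1+G)(3+G)}.\tag{3}$$
Now $\xi_2\le1$ gives $\lambda(1-G)\le1-\lambda^2$. Since $\lambda>\frac12$, we obtain $1-G\le3(1-\lambda)$, which implies (3).

For (c), suppose that $K$ is finite. By (2), every critical belief has a critical preimage, so taking successive preimages of zero leads to a cycle. Thus there are words $v\neq\emptyset$ and $w$ such that $F_w$ vanishes at the fixed point of $F_v$.

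That fixed point is given by the Perron vector of $Q_v$, so its image under $F_w$ is an analytic function of $\alpha\in(0,\frac12)$. This function is nonzero when $\alpha>\gamma(1-\gamma)$. Indeed, we then have $\bar\xi<1$, and every update of a belief in $[-\bar\xi,\bar\xi]$ has the strict sign of the last signal. Each of the countably many pairs $(v,w)$ therefore accounts for at most countably many values of $\alpha$. □

At $\alpha_k$, starting from indifference, $k$ good signals are exactly cancelled by one subsequent bad signal. This coincidence keeps the set of critical beliefs finite. The curve on which six states suffice is also a boundary of the region in the proof of Monte and Said's Theorem 4.

Other coincidences may be much harder to detect. In the limit $G=0$, the updates are affine, and $K$ is finite whenever $1/\lambda$ is a Pisot number, by Garsia's (1962) separation lemma. Part (c) is also silent about any particular parameter value. We need a different argument to exclude all coincidences at once.

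## 4. BOUNDED MEMORY IN PERSISTENT ENVIRONMENTS

We now return to the general model. To measure sets of words, we use an auxiliary distribution $p$ on $S$ with full support. Let $P_p$ be the law of a word whose letters are drawn independently from $p$. This need not be the true law of the signals.

Our first step shows that, from any given belief, very few words lead almost exactly to indifference.

**LEMMA 4.** *There is a $\kappa>0$, depending only on $d$ and $\min_sp(s)$, with the following property. For every environment there is a $C$ such that, for all $t\ge1$ and all real row vectors $x$ and column vectors $c$ with $\|x\|_\infty=\|c\|_\infty=1$,*
$$P_p\{w\in S^t:|xQ_wc|\le\eta_t\}\le4e^{-\kappa t},\qquad\text{where }\eta_t:=\exp(-Ct^C).$$
*If all $T_{ij}$ and $f_i(s)$ are rational, one may take $\eta_t:=e^{-Ct}$.*

PROOF. See the appendix. □

The rate $\kappa$ does not deteriorate as $\alpha$ approaches zero. We will compare it with the rate at which pivotal words become rare. Fix an action $a^*$ that is best in some state, and let $\mathcal C:=\{u_{a^*}-u_b:b\ne a^*\}$. By (A2), these vectors are nonzero.

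**DEFINITION.** *A pivotal family with block length $B$ is a sequence of sets $\mathcal P_r\subseteq S^{rB}$, $r\ge0$, with the following properties.*

*(i) $P_p(\mathcal P_r)\ge3^{-r}$, and every word in $\mathcal P_r$ is a suffix of a word in $\mathcal P_{r+1}$.*

*(ii) There are open cones $O^+,O^-\subseteq\mathbb R^d$ and words $h^+,h^-$ such that $\Delta Q_{h^\pm}\subseteq O^\pm$.*

*(iii) For every word $w$ in the family, the function $x\mapsto xQ_wc$ is nonnegative on $O^+$ for all $c\in\mathcal C$, and nonpositive on $O^-$ for some $c\in\mathcal C$.*

However long a pivotal word is, the correct action after it depends on whether it was preceded by $h^+$ or by $h^-$.

**LEMMA 5.** *Suppose that there is a pivotal family with $B\ge2\log3/\kappa$. Then $L_n^*\ge\exp(-C(\log n)^C)$ for all $n\ge2$. If all $T_{ij}$ and $f_i(s)$ are rational, then $L_n^*\ge n^{-C}$.*

PROOF. Let $t$ be the least multiple of $B$ with $e^{\kappa t/2}>4n^2|A|$. Then $t\le C\log n$. Let $\eta$ be a small constant multiple of $\eta_t$, chosen so that
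$$P_p\{w\in S^t:|xQ_wc|\le\eta\}\le4e^{-\kappa t}\quad\text{for all }x\in\Delta,\ c\in\mathcal C.\tag{4}$$
By Lemma 1, there is a multiple $k\le C\log(1/\eta)$ of $B$ such that every word of length $k$ brings any two beliefs within $\ell^1$ distance $\eta/2$.

By adding letters at the front, we may assume that $h^+$ and $h^-$ have a common length $k_0$. Fix $\epsilon>L_n^*$ and apply Lemma 2 with lengths $k_0+k$ and $t$. Denote the right side of (1) by $\beta$. We claim that
$$\beta\ge\eta\,e^{-C_1(k+t)}\tag{5}$$
for a sufficiently large constant $C_1$. Given the bounds on $k$ and $t$, both conclusions follow from (5). Suppose that it fails.

Call an ordered pair of memory states *adjacent* if it equals $(m(v),m(v'))$ for some words with $\|z^v-z^{v'}\|_1\le\eta/2$. For each adjacent pair, fix one such pair of words, and call $z^v$ its *marker*. There are at most $n^2$ markers.

Take any pivotal word $w$ of length $t$. Choose $y$ of length $k$ so that $yw$ is pivotal, and put $v^\pm:=h^\pm y$. By the choice of $k$, the pair $(m(v^+),m(v^-))$ is adjacent.

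The compact sets $\Delta Q_{h^\pm}$ lie a positive distance inside $O^\pm$. Since the $Q_s$ are invertible, $\|Q_{yw}c\|_\infty\ge e^{-C(k+t)}$ for $c\in\mathcal C$. Property (iii) therefore gives
$$zQ_{v^+w}c\ge e^{-C(k+t)}\ \text{ for all }c\in\mathcal C,\qquad zQ_{v^-w}c\le-e^{-C(k+t)}\ \text{ for some }c\in\mathcal C.$$
These margins exceed $\beta$ when $C_1$ is large. By (1), $a(m(v^+),w)=a^*$, while $b:=a(m(v^-),w)$ differs from $a^*$.

Now let $v,v'$ be the words fixed for this adjacent pair, and set $c:=u_{a^*}-u_b$. By (A1), each of $v$ and $v'$ has probability at least $e^{-Ck}$ from $z$. Dividing (1) by these probabilities gives, for large $C_1$,
$$z^vQ_wc\ge-\eta/2,\qquad z^{v'}Q_wc\le\eta/2.$$
The entries of $Q_wc$ lie in $[-1,1]$, and the two beliefs are within $\eta/2$ of each other. Hence $|z^vQ_wc|\le\eta$.

Thus every pivotal word of length $t$ belongs to the set in (4) for some marker $x$ and some $c\in\mathcal C$. A union bound yields
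$$e^{-\kappa t/2}\le3^{-t/B}\le4n^2|A|e^{-\kappa t},$$
contrary to the choice of $t$. □

We can now state the main result.

**THEOREM 2.** *Fix signal distributions and payoffs satisfying (A1) and (A2). There is an $\alpha_0>0$ such that, for every irreducible $T$ with instability $\alpha\le\alpha_0$, there is a constant $C$ for which*
$$L_n\ge L_n^*\ge\exp\big(-C(\log n)^C\big)\qquad\text{for all }n\ge2.$$
*In particular, no finite memory attains the Bayesian payoff. If all $T_{ij}$ and $f_i(s)$ are rational, then*
$$n^{-C}\le L_n^*\le L_n\le Cn^{-1/C}\qquad\text{for all }n\ge2.$$

PROOF. See the appendix. □

To construct the pivotal family, we choose $p$ so that two states with different best actions explain typical words equally well, and better than any other state. We then build words backward, one block at a time. Each block is chosen to keep the initial belief that separates the actions away from certainty. At least a third of all blocks do this, regardless of their length. When change is slow, the blocks can be long enough for Lemma 5.

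The theorem needs some restriction on signals of the kind imposed by full support. With two states and two signals, suppose that one signal occurs in only one state. The belief is then a monotone function of the time since that signal last appeared, so a finite counter is optimal however small $\alpha$ is.

In the binary model, one sufficient condition covers all signal accuracies, including arbitrarily weak signals.

**THEOREM 3.** *There is a universal constant $J$ such that the conclusions of Theorem 2 hold in the binary model whenever $0<\alpha\le(1-\gamma)^J$.*

PROOF. See the appendix. □

## 5. CONCLUSION

The binary model has three regimes. When $\alpha\ge\gamma(1-\gamma)$, two memory states are optimal. When $\alpha\le(1-\gamma)^J$, no finite number is. Between these bounds, for each $\gamma$, finite memory is optimal at a countably infinite set of switching probabilities. Under (A1) and (A2), the impossibility result holds in every sufficiently persistent finite environment, and the loss decays at most quasi-polynomially in the number of memory states.

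Two limitations remain. Our argument gives no numerical values for $\alpha_0$ or $J$. It also gives a polynomial lower bound only for rational probabilities, and we do not know whether that bound holds for all real ones.

## APPENDIX

We use three results from the literature. A group is *virtually solvable* if it has a solvable subgroup of finite index.

**Uniform Tits alternative** (Breuillard, 2008, Theorem 1.1, building on Breuillard, 2011). For every $j$ there is an integer $N_j$ with the following property. Let $\Sigma\subset GL_j(\mathbb C)$ be finite, closed under inverses, and contain the identity. If the group it generates is not virtually solvable, then two elements of $\Sigma^{N_j}$ freely generate a nonabelian free group.

**Berger's power inequality** (see Pearcy, 1966). If a bounded operator $M$ on a complex Hilbert space satisfies $|\langle M\psi,\psi\rangle|\le q$ for all unit vectors $\psi$, then $\|M^t\|\le2q^t$ for all $t\ge1$.

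**Minima of polynomials** (a special case of the main bound of Jeronimo, Perrucci, and Tsigaridas, 2013). Let $\Pi$ be a *box*, meaning a product of compact intervals with rational endpoints. There is a constant $C$, depending only on $\Pi$, with the following property. Suppose that a polynomial is positive on $\Pi$, has degree at most $D$, and has integer coefficients of absolute value at most $H$, where $D,H\ge2$. Then it is at least $\exp(-CD^C\log H)$ on $\Pi$.

Matrices act on subspaces of row vectors from the right. Call a subgroup of $GL_d(\mathbb C)$ *strongly irreducible* if no nonzero proper subspace of $\mathbb C^d$ has a finite orbit.

**LEMMA 6.** *Let $f_1,\dots,f_d$ be positive vectors, no two proportional. Let $T$ be nonnegative, irreducible and invertible, with a positive diagonal. Then the matrices $Q_s=D_sT$ generate a strongly irreducible group.*

PROOF. The group contains $Q_sQ_{s'}^{-1}=D_sD_{s'}^{-1}$. For each pair of coordinates, one of these positive diagonal matrices has different entries in those coordinates. Hence some product of their powers has $d$ distinct positive entries.

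A subspace with a finite orbit is invariant under a power of this product, so it is spanned by a set $U$ of coordinate vectors. Its image under $Q_s$ also has a finite orbit, and so is a coordinate subspace of the same dimension. Since $T$ has a positive diagonal, the two subspaces coincide. Thus $T$ never leads out of $U$, and irreducibility makes $U$ empty or the whole set. □

For probability measures, let $\|\mu-\mu'\|$ denote the largest difference between the probabilities they assign to a set.

**LEMMA 7.** *For each $d\ge2$ there is an $\epsilon_d\in(0,1)$ with the following property. Suppose that a finite set $\Sigma\subset GL_d(\mathbb C)$ generates a strongly irreducible group. Let $\mu$ be a countably supported probability measure on the $k$-dimensional subspaces, where $0<k<d$. Then $\|\mu g-\mu\|\ge\epsilon_d$ for some $g\in\Sigma$.*

PROOF. Otherwise there is a sequence of pairs $(\Sigma,\mu)$, with a common $k$, along which $\max_{g\in\Sigma}\|\mu g-\mu\|\to0$. We suppress the index, and write $\Gamma$ for the group generated by $\Sigma$. Products of boundedly many generators and their inverses move $\mu$ by $o(1)$.

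*Step 1: A subspace with a bounded orbit.* Identify $k$-dimensional subspaces with lines in $\bigwedge^k\mathbb C^d$. For a subspace $E$ of this exterior power, let $\mu(E)$ be the mass of the lines that it contains. Let $j$ be the least dimension for which $\sup_{\dim E=j}\mu(E)$ does not tend to zero. Along a subsequence, there are $j$-dimensional subspaces $E$ with $\mu(E)\ge q>0$, while subspaces of lower dimension have mass $o(1)$ uniformly.

Fix an integer $r>1/q$. If the orbit of $E$ had at least $r$ members, then $r$ of them could be reached by products of length at most $r$. Each would have mass at least $q-o(1)$, and their pairwise intersections would have mass $o(1)$. Their union would eventually have mass greater than one.

The stabilizer $\Gamma_E$ therefore eventually has index less than $r$. By Schreier's lemma, it is generated by products of length at most $2r$. These generators move the conditional measure $\mu_E:=\mu(\cdot\mid E)$ by $o(1)$.

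*Step 2: The action of $\Gamma_E$ on $E$ is eventually virtually solvable.* This is clear if $j=1$. Suppose that $j\ge2$ and that it fails along a subsequence. The uniform Tits alternative then gives $g,h\in GL(E)$, of bounded length in the generators, that generate a free group of rank two.

Let $X$ be the set of $(j+1)$-tuples of lines in $E$ such that any $j$ of the lines span $E$. Proper subspaces of $E$ have mass $o(1)$, so the product measure $\nu:=\mu_E^{j+1}$ satisfies $\nu(X)=1-o(1)$. Moreover, $g$ and $h$ move $\nu$ by $o(1)$.

Only scalars fix a tuple in $X$, and the free group has trivial center. It therefore acts freely on $X$. Choose a base point in each orbit, and label every point by the reduced word that reaches it from the base point. Let $X_e$ be the set of points whose label ends in the letter $e$. The four sets $X_g,X_{g^{-1}},X_h,X_{h^{-1}}$ are disjoint, and
$$X=X_g\cup X_{g^{-1}}g=X_h\cup X_{h^{-1}}h.$$
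Adding the measures of these two coverings gives $2-o(1)\le1$, a contradiction.

*Step 3: An invariant subspace.* Let $\mathbf G$ be the identity component of the Zariski closure of $\Gamma$. It acts irreducibly on $\mathbb C^d$, because $\Gamma\cap\mathbf G$ has finite index in $\Gamma$. It lies in the closure of every finite-index subgroup of $\Gamma$. Hence it preserves $E$ and acts on $E$ as a solvable group.

A connected irreducible algebraic subgroup of $GL_d(\mathbb C)$ is reductive. It is thus the product of its center, which consists of scalars, and its commutator subgroup, which is perfect (Humphreys, 1975, Sections 19 and 27). A perfect group has no nontrivial solvable quotient, so the commutator subgroup acts trivially on $E$.

Since $\mu(E)>0$, the space $E$ contains the line of some $k$-dimensional subspace of $\mathbb C^d$. That subspace is invariant under $\mathbf G$, contradicting irreducibility. □

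**PROOF OF LEMMA 4.** Steps 1 and 2 below use only the hypotheses of Lemma 6.

*Step 1: Equality of subspaces.* Fix $0<k<d$. On square-summable functions on the set of $k$-dimensional subspaces, define
$$(M\psi)(W):=\sum_sp(s)\psi(WQ_s).$$
Let $\psi$ be a unit vector, and put $\phi:=|\psi|$ and $\phi_s(W):=\phi(WQ_s)$. By the Cauchy–Schwarz inequality, the distance between the probability measures $\phi_s^2$ and $\phi^2$ is at most $\|\phi_s-\phi\|_2$. Lemmas 6 and 7 then give
$$|\langle M\psi,\psi\rangle|\le\langle M\phi,\phi\rangle=1-\tfrac12\sum_sp(s)\|\phi_s-\phi\|_2^2\le e^{-\kappa_0},$$
where $\kappa_0:=\frac12\epsilon_d^2\min_sp(s)$. By the power inequality, for all such subspaces $W$ and $W'$,
$$P_p\{w\in S^t:WQ_w=W'\}\le\|M^t\|\le2e^{-\kappa_0t}.\tag{6}$$

*Step 2: Inclusion of subspaces.* Let $b_j(t)$ be the supremum of $P_p\{w\in S^t:WQ_w\subseteq W'\}$ over nonzero proper subspaces with $\dim W'-\dim W\le j$. Equation (6) bounds $b_0(t)$.

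For $j\ge1$, write $w=yv$ with $|y|=\lfloor t/2\rfloor$, and let $y'$ be an independent copy of $y$. Conditioning on $v$ and applying Cauchy–Schwarz gives
$$P_p(WQ_{yv}\subseteq W')^2\le P_p\big((WQ_y+WQ_{y'})Q_v\subseteq W'\big).$$
Either $WQ_y=WQ_{y'}$, or their sum has larger dimension than $W$. If the sum is the whole space, the inclusion is impossible. Hence
$$b_j(t)^2\le b_0(\lfloor t/2\rfloor)+b_{j-1}(\lceil t/2\rceil).$$
By induction, $b_j(t)\le4\exp(-4^{-j}\kappa_0t)$. Put $\kappa:=4^{2-d}\kappa_0$. Taking $W$ to be a line and $W'$ a hyperplane, we obtain
$$P_p\{w\in S^t:xQ_wc=0\}\le4e^{-\kappa t}\qquad\text{for all }x\neq0,\ c\ne0.\tag{7}$$

*Step 3: Approximate equality.* Regard the numbers $f_i(s)$ and the nonzero entries of $T$ as independent real variables. The hypotheses of Lemma 6, and hence (7), hold throughout a small box $\Pi$ around their true values.

Let $\mathcal W\subseteq S^t$ satisfy $P_p(\mathcal W)>4e^{-\kappa t}$, and consider
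$$\Phi:=\sum_{w\in\mathcal W}(xQ_wc)^2$$
as a polynomial in these variables and the coordinates of $x$ and $c$. Its degree is at most $4t+4$, and its coefficients are integers bounded by $e^{Ct}$. By (7), it is positive when the parameters lie in $\Pi$ and $\|x\|_\infty=\|c\|_\infty=1$. This set is a fixed finite union of boxes, so $\Phi\ge\exp(-Ct^C)$ on it.

The sum has at most $|S|^t$ terms. After increasing $C$, it follows that for every such $x$ and $c$, some $w\in\mathcal W$ has $|xQ_wc|>\eta_t$. Therefore the set $\{w:|xQ_wc|\le\eta_t\}$ cannot have probability above $4e^{-\kappa t}$.

If the probabilities are rational, keep them fixed and clear denominators, which multiplies $\Phi$ by at most $e^{Ct}$. The result is a polynomial of degree four in $x$ and $c$, with integer coefficients bounded by $e^{Ct}$. The same argument gives $\eta_t=e^{-Ct}$. □

**PROOF OF THEOREM 2.** By Lemmas 1 and 5, it suffices to construct a pivotal family with $B\ge2\log3/\kappa$. All choices in Steps 1–3 are independent of $T$.

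*Step 1: Two competing states.* For a distribution $p$ on $S$, let $\ell_k(p):=\sum_sp(s)\log f_k(s)$. By (A1) and Gibbs' inequality, $\ell_k$ is strictly the largest of these functions near $p=f_k$.

The set on which three of the functions agree has codimension at least two in the simplex, or is empty. Otherwise three of the vectors $\log f_k$ would be collinear. One distribution would then be a weighted geometric mean of two others, and by Hölder's inequality its total mass would be less than one.

Take two states with different best actions. Join points near their signal distributions by a segment in the open simplex that avoids all triple ties. The maximizer of $\ell_k$ changes finitely often along this segment, and at one of the changes its best action changes too. We obtain a full-support $p$ and states $i,j$ with different best actions such that
$$\ell_i(p)=\ell_j(p)>\ell_k(p)\qquad\text{for all }k\ne i,j.$$
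Let $a^*$ be the best action in state $i$. Then $c_i>0$ for every $c\in\mathcal C$, and $c_j<0$ for some $c\in\mathcal C$.

*Step 2: Blocks.* For a word $y$, let $f_k(y)$ be the product of $f_k(s)$ over its letters. Put $D_y:=\operatorname{diag}(f_k(y))$ and $\zeta(y):=\log(f_i(y)/f_j(y))$. Let $Y^\pm$ consist of the words $y\in S^B$ such that
$$\pm\zeta(y)\ge2\quad\text{and}\quad f_k(y)\le\tfrac12\min\{f_i(y),f_j(y)\}\ \text{ for all }k\ne i,j.$$
Under $P_p$, the increments of $\zeta$ have mean zero and positive variance. The central limit theorem and the law of large numbers imply that $P_p(Y^\pm)\to\frac12$ as $B\to\infty$. Fix $B\ge2\log3/\kappa$ so that both probabilities are at least $\frac13$.

*Step 3: Thresholds.* Define the cones
$$\mathcal T:=\Big\{x\ge0,\ x\ne0:\sum_{k\ne i,j}x_k\le\delta(x_i+x_j)\Big\},$$
$$\mathcal V:=\big\{c\neq0:|c_k|\le M\max(|c_i|,|c_j|)\text{ for all }k\ne i,j\big\},$$
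where $M\ge1$ is chosen so that $\mathcal C\subseteq\mathcal V$, and $\delta>0$ will be small. On $\mathcal T$, let $\Lambda(x):=\log(x_i/x_j)\in[-\infty,\infty]$. For a word $w$, define
$$\theta(w):=\sup\{\Lambda(x):x\in\mathcal T,\ xQ_wc\le0\text{ for some }c\in\mathcal C\}.$$
By compactness, the supremum is attained whenever it is finite. The signs found in Step 1 allow us to fix $R\ge2+\max_{y\in S^B}|\zeta(y)|$ such that $|\theta(\emptyset)|\le R$ for all sufficiently small $\delta$.

We fix $\delta$ small enough that the following also holds.

**(F)** *Let $c\in\mathcal V$ and $|\theta|\le R$. Suppose that, on $\mathcal T$, we have $xc>0$ whenever $\Lambda(x)>\theta$, and $xc\le0$ at some point with $\Lambda(x)=\theta$. Then $xc<0$ at every $x\in\mathcal T$ with $\Lambda(x)\le\theta-1$.*

To verify (F), normalize so that $\max(|c_i|,|c_j|)=1$ and $x_i+x_j=1$. Then $xc$ is within $M\delta$ of $g(x_i)$, where $g(q):=qc_i+(1-q)c_j$. Put $q_0:=e^\theta/(1+e^\theta)$. The hypotheses give $g\ge0$ on $[q_0,1]$ and $0\le g(q_0)\le M\delta$.

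Since $|g|$ equals one at an endpoint of $[0,1]$, its slope has absolute value at least $\frac12$ when $\delta$ is small. The slope is positive, since otherwise $g(1)\le M\delta-(1-q_0)/2<0$. Finally, $\Lambda(x)\le\theta-1$ implies that $q_0-x_i$ is at least a positive number depending only on $R$. Thus $xc\le2M\delta-(q_0-x_i)/2<0$ for small $\delta$.

*Step 4: Slow change.* For $y\in Y^+\cup Y^-$, the matrix $D_y$ maps $\mathcal T$ into the corresponding cone with $\delta/2$, and $\mathcal V$ into the corresponding cone with $M/2$. It also adds $\zeta(y)$ to $\Lambda$.

As $\alpha\to0$, we have $Q_y\to D_y$ uniformly over $T$. By compactness, there is an $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and all such $y$,
$$\mathcal TQ_y\subseteq\mathcal T,\qquad Q_y\mathcal V\subseteq\mathcal V,$$
and, for all $x\in\mathcal T$ and $|\theta|\le R+1$,
$$\begin{aligned}\Lambda(x)+\zeta(y)\ge\theta+1&\ \Longrightarrow\ \Lambda(xQ_y)>\theta,\\ \Lambda(x)+\zeta(y)\le\theta-1&\ \Longrightarrow\ \Lambda(xQ_y)<\theta.\end{aligned}\tag{8}$$
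For (8), we use the uniform continuity of $x_i/(x_i+x_j)$, which covers infinite values of $\Lambda$ as well.

Let $w$ be a concatenation of such blocks with $|\theta(w)|\le R$. Then $Q_wc\in\mathcal V$ for every $c\in\mathcal C$. By (F), for some $c\in\mathcal C$,
$$xQ_wc<0\quad\text{whenever }x\in\mathcal T\text{ and }\Lambda(x)\le\theta(w)-1.\tag{9}$$
The first implication in (8) gives $\theta(yw)\le\theta(w)-\zeta(y)+1$. The second, together with (9), gives $\theta(yw)\ge\theta(w)-\zeta(y)-2$.

It follows that $|\theta(yw)|\le R$ if we choose $y\in Y^+$ when $\theta(w)\ge0$, and $y\in Y^-$ otherwise. Let $\mathcal P_r$ consist of all words built from the empty word by $r$ such choices. Property (i) holds by Step 2.

*Step 5: The two initial histories.* Let $O^+$ and $O^-$ be the interiors in $\mathbb R^d$ of $\{x\in\mathcal T:\Lambda(x)>R\}$ and $\{x\in\mathcal T:\Lambda(x)<-R-1\}$. Property (iii) follows from the definition of $\theta$ and from (9).

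By (A1), there is a word $y$ for which $f_i(y)$ is strictly the largest entry of $D_y$. The matrix $Q_y$ is primitive, so its left Perron vector is strictly positive. As $\alpha\to0$, this vector tends to the $i$th vertex of $\Delta$, uniformly over $T$. After reducing $\alpha_0$, it lies in $O^+$. By the Perron–Frobenius theorem, sufficiently many repetitions of $y$ form a word $h^+$ with $\Delta Q_{h^+}\subseteq O^+$. The same argument for state $j$ gives $h^-$. This proves (ii). □

**PROOF OF THEOREM 3.** Take $p=(\frac12,\frac12)$, so that $\kappa$ is a universal constant. Fix an odd $B\ge\max\{3,2\log3/\kappa\}$, and let $a^*$ be the action that matches $H$. Write $\ell:=\log(\gamma/(1-\gamma))$, and let $\Lambda$ denote the log odds of $H$.

Let $\theta(w)$ be the log odds from which $w$ leads to indifference, when such a value exists. Then $\theta(\emptyset)=0$ and
$$\theta(Hw)=\Psi(\theta(w))-\ell,\qquad\theta(Lw)=\Psi(\theta(w))+\ell,$$
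where
$$\Psi(\theta):=\log\frac{(1-\alpha)e^\theta-\alpha}{1-\alpha-\alpha e^\theta}$$
undoes one transition of the state. This function is odd. If $\theta\ge0$ and $\alpha(1+e^\theta)\le\frac12$, it is well defined and
$$0\le\Psi(\theta)-\theta\le2\alpha(e^\theta-e^{-\theta})\le4\alpha\theta e^\theta.$$

Suppose that $\alpha\le(1-\gamma)^J$, where $J\ge2B+2$. For $|\theta|\le(2B+2)\ell$, we then have $\alpha e^{|\theta|}\le2^{2B+2-J}$. We may therefore choose $J$, depending only on $B$, so that
$$|\Psi(\theta)-\theta|\le\ell/B\qquad\text{whenever }|\theta|\le(2B+2)\ell.\tag{10}$$

Let $|\theta(w)|\le(B+1)\ell$. For $y\in S^B$, let $\sigma(y)$ be the number of $H$ signals in $y$ less the number of $L$ signals. Applying (10) letter by letter gives
$$|\theta(yw)-\theta(w)+\sigma(y)\ell|\le\ell.$$
Choose $\sigma(y)>0$ when $\theta(w)\ge0$, and $\sigma(y)<0$ otherwise. Half of all blocks qualify, and each keeps $|\theta(yw)|\le(B+1)\ell$. The words built in this way satisfy (i), and they satisfy (iii) with
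$$O^\pm:=\{x>0:\pm\Lambda(x)>(B+1)\ell\}.$$

Finally, a long run of $H$ signals brings all beliefs close to the log odds $\bar\theta>0$ that solve $\Psi(\bar\theta)-\bar\theta=\ell$. By (10), $\bar\theta>(2B+2)\ell$. Long runs of $H$ and of $L$ therefore serve as $h^+$ and $h^-$ in (ii). Lemmas 1 and 5 complete the proof. □
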